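# Smooth graphs without loss of identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set-valued mapping is partly smooth when its graph is a manifold and the projection of that graph onto the domain has constant rank. We show that, for semi-algebraic monotone mappings, the first requirement can always be met, at all points simultaneously. Given any such maximal monotone mapping and any integer $p$, adding the gradient of an arbitrarily small convex $C^1$ function makes the whole graph a $C^p$ manifold. The perturbation changes no identifiable set. In particular, every closed semi-algebraic convex function has a small regularization with the same identifiable manifolds and an everywhere $C^p$ proximal map. No nondegeneracy or transversality assumption is needed.

**Key words:** partial smoothness, identifiability, monotone operator, proximal map, semi-algebraic set, regularization

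## 1 Introduction

Nonsmooth optimization models are often valued for their kinks. Kinks make solutions sparse or of low rank, and let algorithms detect that structure after finitely many steps. The theory of partial smoothness [12] and identifiability [6] explains this behavior. The price is that proximal maps and solution maps typically fail to be differentiable where the active structure changes. Smoothing the objective [1] restores differentiability, but removes the kinks.

Lewis and Liang [13] separate smoothness of a function from smoothness of its subdifferential graph. They call a mapping $\Phi$ *partly smooth* at a point of its graph when, locally, the graph is a manifold on which the projection $(u,v)\mapsto u$ has constant rank. For semi-algebraic subdifferentials, both conditions hold for generic linear perturbations [5], but the graph usually has corners elsewhere. Adding a smooth map to $\Phi$ cannot remove a corner. Adding a continuous map cannot change which sets are identifiable. This gap suggests a question. *Can a continuous perturbation remove all the corners?*

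In a simple case it can. The subdifferential of $|u|$ has two corners, whereas the subdifferential of $|u|+\frac{1}{1+\epsilon}|u|^{1+\epsilon}$ is the inverse of the map

$$v\mapsto \operatorname{sign}(v)\,\max\{|v|-1,0\}^{1/\epsilon},\tag{1.1}$$

which is $C^p$ when $0<\epsilon<1/p$. The kink at zero survives. Sander, Puigcerver, Djolonga, Peyré and Blondel [20] use such powers to build sparse and differentiable top-$k$ operators from linear programs over the permutahedron; see also [15]. Those constructions are the closest precedents we know. A separate line of work characterizes when a given proximal map is $C^1$ near a given point [8, 18].

We answer the question affirmatively for every semi-algebraic maximal monotone mapping and every finite order of smoothness. The perturbation can be the gradient of a small convex function. One consequence is that every nonempty closed convex semi-algebraic set, including every spectrahedron, is exactly the range of the gradient of a $C^{p+1}$ convex function.

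Two difficulties arise. First, a function like $\sqrt{y^2+x^{20}}$ bends sharply in a thin region where it is nonetheless smooth, so we must control near-singularities too. Second, a term added near one singular set is generally nonconvex, and creates new singularities near that set's boundary. We handle both by a descending induction on dimension, with estimates at every scale.

Our estimates borrow from the parametrization technique of Yomdin and Gromov [7, 21], as developed in [17], and from regular stratifications and regularized distances [10, 11]. Flattening a map near successive strata also underlies smooth triangulation theorems [14, 16]. Those results allow reparametrizations, which destroy monotonicity. Here we may only translate each value $\Phi(u)$, by the gradient of a convex function.

In summary, for semi-algebraic monotone mappings, smoothness of the graph can always be arranged. The constant-rank condition, by contrast, cannot, as the final section shows.

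## 2 Smooth graphs

We follow the terminology of [19]. A set $M$ is *identifiable* for a mapping $\Phi\colon\mathbf R^n\rightrightarrows\mathbf R^n$ at $\bar u$ for $\bar v\in\Phi(\bar u)$ when $\operatorname{gph}\Phi\subset M\times\mathbf R^n$ around $(\bar u,\bar v)$. A mapping is *semi-algebraic* when its graph is a finite Boolean combination of polynomial inequalities. Our main result is the following.

**Theorem 2.1 (Smoothing).** *Let $\Phi\colon\mathbf R^n\rightrightarrows\mathbf R^n$ be maximal monotone and semi-algebraic. For any integer $p\ge1$ and any $\delta>0$, there is a strongly convex, semi-algebraic, $C^1$ function $\omega\colon\mathbf R^n\to\mathbf R$ satisfying*

$$|\nabla\omega(u)|\le\delta(1+|u|)\quad\text{for all }u,$$

*such that the graph of $\Phi+\nabla\omega$ is an $n$-dimensional $C^p$ manifold around each of its points. The gradient $\nabla\omega$ is locally Hölder, with an exponent depending only on $n$ and $p$.*

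The proof occupies Sections 3 to 6. The perturbation is invisible to identifiability.

**Proposition 2.2.** *For any $C^1$ function $\omega$, a set is identifiable for $\Phi$ at $\bar u$ for $\bar v$ if and only if it is identifiable for $\Phi+\nabla\omega$ at $\bar u$ for $\bar v+\nabla\omega(\bar u)$.*

**Proof.** The map $(u,v)\mapsto(u,v+\nabla\omega(u))$ is a homeomorphism between the graphs that preserves $u$. ∎

By the same homeomorphism and Minty's theorem, the sum of a maximal monotone mapping and a continuous map has a closed graph homeomorphic to $\mathbf R^n$.

We need to quantify smoothness. If $S\subset\mathbf R^{2n}$ is an $n$-dimensional $C^m$ manifold around a point, write it locally as the graph of a map from its tangent space to its normal space. The *curvature of order $m$* at the point is one plus the sum of the norms of that map's derivatives of orders $2,\dots,m$. If $S$ is not such a manifold, the curvature is $+\infty$. For a mapping $\Psi$ and a scale $r>0$, we denote by

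$$\kappa_m(\Psi;u,v,r)$$

the curvature of the *rescaled graph* $\{(u'/r,v'):v'\in\Psi(u')\}$ at $(u/r,v)$.

**Lemma 2.3 (Curvature calculus).** *There are constants $C,N$, depending only on $n$ and $m$, with the following properties for all $\mu\ge1$.*

*(a) Suppose a manifold has a local parametrization $H$ with $\|\nabla^kH(0)\|\le\mu$ for $1\le k\le m$ and $|\nabla H(0)w|\ge|w|/\mu$ for all $w$. Then its curvature at $H(0)$ is at most $C\mu^N$.*

*(b) Suppose the curvature at a point is at most $\mu$, and a coordinate projection onto $\mathbf R^n$ shrinks tangent vectors there by a factor of at most $\mu$. Then the projection has a local $C^m$ inverse, whose derivatives of orders $1,\dots,m$ at that point are at most $C\mu^N$.*

*(c) Suppose $\kappa_m(\Psi;u,v,r)\le\mu$ and $1/\mu\le r'/r\le\mu$. If $F$ is $C^m$ around $u$, with $r^k\|\nabla^kF(u)\|\le\mu$ for $1\le k\le m$, then $\kappa_m(\Psi+F;u,v+F(u),r')\le C\mu^N$.*

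**Proof.** Derivatives of composites and local inverses are universal polynomials in the derivatives of the given maps and the inverse Jacobian. This proves (a) and (b). For (c), compose the parametrization over the tangent space with the shear and the rescaling, and apply (a). ∎

We also use a standard extension lemma.

**Lemma 2.4 (Flat extension).** *Let $F$ be continuous on an open set, and let $S$ be a relatively closed subset such that $F|_S$ is locally constant. Suppose $F$ is $C^m$ off $S$, with derivatives of orders $1,\dots,m$ tending to zero at points of $S$. Then $F$ is $C^m$, and those derivatives vanish on $S$.*

**Proof.** On a short segment starting in $S$, apply the mean value inequality beyond the last point of $S$. This shows that $\nabla F=0$ on $S$. Now repeat with $\nabla F$. ∎

## 3 Semi-algebraic estimates

The *complexity* of a semi-algebraic set bounds the number of variables, and the number and degrees of the polynomials, in its description. It does not depend on the coefficients.

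We use the following standard facts, all of which hold with bounds on complexity [2, 4].

- First-order definitions preserve semi-algebraicity.
- Semi-algebraic set-valued mappings have semi-algebraic selections.
- Semi-algebraic sets have smooth cell decompositions, and semi-algebraic functions are smooth off a nowhere dense semi-algebraic set.
- For nonempty $S$ we have $\dim(\operatorname{cl}S\setminus S)<\dim S$, and dimension adds along fibers.

From now on, $C$ and $c$ denote positive constants depending only on $n$, $p$ and the complexity of the data. Integer exponents $N$, and all orders of differentiation, depend *only on $n$ and $p$*. The values of $C$, $c$ and $N$ may change from line to line.

We write $B_R(x)$ for an open ball, and

$$\rho_E(x)=\min\{1,\operatorname{dist}(x,E)\},\qquad \rho_\emptyset=1.$$

Functions defined on subsets are extended by zero. We allow the space $\mathbf R^0$, whose only ball is a point. Sets of negative dimension are empty.

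The next lemma is a variant of estimates in [10, 11]. The formula in its proof adapts a classical estimate for the distance to the complex zeros of a polynomial [9, §11.1].

**Lemma 3.1 (Gauges).** *Given finitely many semi-algebraic functions on $\mathbf R^d$ and an order $m$, there are a continuous semi-algebraic function $\sigma\colon\mathbf R^d\to[0,1]$ and a closed semi-algebraic set $E$ with $\dim E<d$, both of bounded complexity, with the following properties.*

*(i) $\sigma\ge c\rho_E$.*

*(ii) Every closed ball of radius $R\le1$ contains a point where $\sigma\ge cR$.*

*(iii) Suppose $\sigma(x)>0$, and $\phi$ is either $\sigma$ or one of the given functions. Then on the ball $B_{\sigma(x)}(x)$, the function $\phi$ is analytic and satisfies*

$$|\phi-\phi(x)|\le\tfrac12|\phi(x)|,\qquad \|\nabla^k\phi\|\le C|\phi(x)|\,\sigma(x)^{-k}\quad(1\le k\le m).$$

**Proof.** For each given function $\phi$ there is a squarefree polynomial $P(x,w)=\sum_i a_i(x)w^i$, with $a_0\not\equiv0$, such that $P(x,\phi(x))=0$ whenever $\phi(x)\ne0$. Let $q$ be the product, over all the given functions, of:

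- the nonzero coefficients $a_i$;
- the discriminant of $P$ in $w$, if $P$ involves $w$;
- a nonzero polynomial vanishing at the discontinuities of $\phi$.

With $\nu=2(\deg q)!$, define

$$\sigma_0=\Big(1+\sum_{0<|\gamma|\le\deg q}\big(\partial^\gamma q/q\big)^{\nu/|\gamma|}\Big)^{-1/\nu}$$

where $q\ne0$, and $\sigma_0=0$ elsewhere. This function is continuous, since some derivative of $q$ is a nonzero constant.

Fix $x$ with $q(x)\neq0$. We have $|\partial^\gamma q(x)|\le|q(x)|\sigma_0(x)^{-|\gamma|}$. By Taylor's formula, on a complex ball of radius $c\sigma_0(x)$ around $x$, the polynomial $q$ has no zeros and $\sigma_0$ extends holomorphically with modulus at most $C\sigma_0(x)$. On the concentric ball of half the radius, every factor of $q$ has modulus comparable to its modulus at $x$. To see this, split the factor into linear terms along complex lines through $x$.

On that smaller ball, the roots of $P(z,\cdot)$ are distinct, nonzero and holomorphic. By continuity, $\phi$ is either identically zero or equal to one of these roots on the real ball. At a root $w$, the two largest terms $|a_i(z)||w|^i$ are comparable. Hence $\log|w(z)|$ stays in a union of boundedly many intervals of bounded length, and by connectedness $|w(z)|\le C|w(x)|$. Cauchy's estimates now give (iii) for $\sigma=c\sigma_0$, with $c$ small.

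At a maximizer $x$ of $|q|$ over a closed ball of radius $R$, equivalence of norms on polynomials gives $|\partial^\gamma q(x)|\le CR^{-|\gamma|}|q(x)|$. This proves (ii).

Finally, choose $E$ containing the zeros of $q$ so that each partial derivative of $\sigma$ has locally constant sign off $E$. For $x\notin E$, the intersection of $B_{\rho_E(x)}(x)$ with a suitable orthant with vertex $x$ consists of points where $\sigma\le\sigma(x)$. This intersection contains a closed ball of radius $c\rho_E(x)$, so (ii) implies (i). ∎

Applying (ii) and (iii), with indicator functions among the data, gives the following.

**Corollary 3.2 (Good balls).** *Given finitely many semi-algebraic sets and functions on a ball $X$ of radius $R\le1$, there is a ball in $X$ of radius $cR$ that is contained in or disjoint from each set, and on which each function $\phi$ is analytic with $\|\nabla^k\phi\|\le CR^{-k}\sup_X|\phi|$ for $k\le m$.*

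To *shrink* $X$ means to pass to such a ball. We repeatedly use a selection argument, familiar from [7, 17]. We declare certain points $(x,y)$ *bad*, using a threshold $K$, and select one bad point over each $x$ that has one. After shrinking, either no bad points remain, or the selection is defined and smooth on the whole ball. Since $K$ only affects coefficients, the bounds on the derivatives of the selection *do not depend on $K$*. For large $K$, those bounds will contradict badness.

**Lemma 3.3 (Fiberwise smoothness).** *Let $X\subset\mathbf R^d$ be a ball of radius $R\le1$. Let $F$ be a semi-algebraic function on an open set $W\subset X\times B_L(0)$, where $L\ge1$. Suppose each function $F(x,\cdot)$ is $C^{m+1}$, with derivatives of orders $0,\dots,m+1$ bounded by $\mu$. Then, after shrinking $X$, the function $F$ is $C^m$ and*

$$\|\nabla_x^j\nabla_s^kF\|\le C\mu L^{m+1}R^{-j}\qquad(j+k\le m).$$

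**Proof.** Rescale so that $R=L=\mu=1$. We use induction on $m$, assuming only that the $s$-derivatives of orders $0,\dots,m$ are bounded by $1$ and locally $1$-Lipschitz in $s$.

For $m=0$ we prove that, after shrinking, $F$ is locally $C$-Lipschitz. Call a point of $W$ bad if the upper limit of the difference quotients of $F$ based at that point exceeds $K$. Suppose a bad selection $(x,s(x))$ is defined on a good ball, so that $s(x)$ and $F(x,s(x))$ are $C$-Lipschitz. For $(x',s')$ near $(x,s(x))$ we then have

$$|F(x',s')-F(x,s(x))|\le|s'-s(x')|+C|x'-x|\le|s'-s(x)|+2C|x'-x|.$$

This is impossible for large $K$. Hence no bad points remain, and $F$ is locally $K$-Lipschitz.

For $m\ge1$, apply this result to every $s$-derivative of order at most $m$. Difference quotients of $F$ in the coordinate $x_i$ then have $s$-derivatives bounded by $C$, up to order $m$. Their one-sided limit exists everywhere, by semi-algebraicity. By the Arzelà–Ascoli theorem, that limit satisfies the hypothesis for $m-1$, after division by a constant. So does each $\partial F/\partial s_i$. By induction, all these one-sided partial derivatives are $C^{m-1}$ after shrinking, with the required bounds. Hence $F$ is $C^m$. ∎

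## 4 Sheets and penalties

Fix a rational number $\epsilon\in(0,1)$, to be specified later in terms of $n$ and $p$. Consider a closed semi-algebraic set $Z\subset\mathbf R^n$ with $\dim Z\le d$, where $0\le d\le n$.

Any $d$-dimensional subspace is the graph, over some $d$ of the coordinates, of a linear map of norm at most $n$: choose the coordinates with the largest minor. Cell decomposition therefore expresses $Z$ as the union of a closed set $Z_0$ with $\dim Z_0<d$ and boundedly many *sheets*. After a permutation of the coordinates, each sheet has the form

$$M=\{(x,\zeta(x)):x\in D\},\qquad D\subset\mathbf R^d\text{ open},\quad \zeta\in C^1,\quad\|\nabla\zeta\|\le n.$$

We include in $Z_0$ all points around which $Z$ is not a $d$-dimensional $C^1$ manifold.

Suppose $E\subset\mathbf R^d$ is closed and semi-algebraic, contains the boundary of $D$, and has $\dim E<d$. Then the closed set $M[E]=\{(x,y)\in\operatorname{cl}M:x\in E\}$ has dimension less than $d$. Following the segment from $x$ to a nearest point of $E$ shows

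$$\rho_{M[E]}(x,\zeta(x))\le(n+1)\rho_E(x)\qquad(x\in D).\tag{4.1}$$

For each sheet, apply Lemma 3.1 to the indicator function of $D$ and the entries of $\nabla\zeta$, obtaining $\sigma$ and $E$. The gauge $\sigma$ vanishes on the boundary of $D$, which therefore lies in $E$. Enlarge $Z_0$ to contain each set $M[E]$, and abbreviate $\rho=\rho_Z$ and $\rho_0=\rho_{Z_0}$.

**Proposition 4.2 (Penalty).** *For any order $m\geq 1$, there is a semi-algebraic $C^1$ function $\beta$ of bounded complexity, whose gradient is bounded by $C$ and $\epsilon$-Hölder with constant $C$, and which has the following properties at points $u\notin Z$.*

*(i) The function $\beta$ is $C^{m+1}$ around $u$, and $\|\nabla^k\beta(u)\|\le C\rho(u)^{1+\epsilon-k}$ for $2\le k\le m+1$.*

*(ii) If $u^*$ is a nearest point of $Z$ to $u$ and $u^*\notin Z_0$, then for all vectors $\xi$,*

$$\nabla^2\beta(u)[\xi,\xi]\ge c\,\rho(u)^{\epsilon-1}\operatorname{dist}\big(\xi,T_Z(u^*)\big)^2-C\rho_0(u)^{\epsilon-1}|\xi|^2.$$

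**Proof.** If $d=n$, take $\beta=0$. Otherwise, fix a semi-algebraic function $\chi$ on $\mathbf R^{n-d}$ that is $C^{m+1}$ away from zero, equals $|w|^{1+\epsilon}$ for $|w|\le1$, and vanishes for $|w|\ge2$. For each sheet, define

$$\beta_M(x,y)=\sigma(x)^{1+\epsilon}\,\chi\Big(\frac{y-\zeta(x)}{\sigma(x)}\Big)$$

when $x\in D$ and $\sigma(x)>0$, and $\beta_M=0$ otherwise. Let $\beta=\sum_M\beta_M$.

Write $\pi(u)=y-\zeta(x)$ and $\ell=|\pi(u)|$. Only the region $\ell\le2\sigma$ contributes to $\beta_M$. There, $\ell$ is comparable to $\operatorname{dist}(u,M)$, since $\zeta$ is $n$-Lipschitz on $B_{\sigma(x)}(x)$. Furthermore, $\rho_0(u)\le C\sigma(x)$ there, by (4.1) and Lemma 3.1(i).

Lemma 3.1(iii) bounds the $k$th derivatives of $\zeta$ and $\sigma$ by $C\sigma^{1-k}$. The chain rule then gives

$$\|\nabla^k\beta_M(u)\|\le C\ell^{1+\epsilon-k}\qquad(0<\ell\le2\sigma,\quad 0\le k\le m+1).$$

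Near a point outside $\operatorname{cl}M$ at which $\sigma=0$, the function $\beta_M$ vanishes. Hence $\beta_M$ is $C^{m+1}$ off $\operatorname{cl}M$, and (i) follows. The cases $k=0,1,2$ show that $\beta_M$ is $C^1$ everywhere, with a bounded $\epsilon$-Hölder gradient.

Where $\sigma\le\ell\le2\sigma$, the Hessian has norm at most $C\sigma^{\epsilon-1}$. Where $0<\ell<\sigma$, we have $\beta_M=|\pi|^{1+\epsilon}$, so

$$\nabla^2\beta_M(u)[\xi,\xi]\ge\epsilon\,\ell^{\epsilon-1}|\nabla\pi(u)\xi|^2-C\sigma^{\epsilon-1}|\xi|^2.\tag{4.3}$$

Thus every sheet contributes at least $-C\rho_0(u)^{\epsilon-1}|\xi|^2$. This proves (ii) when $\rho(u)\ge c\rho_0(u)$, for any fixed small $c$.

In the remaining case, write $u^*=(x^*,\zeta(x^*))$ on a sheet $M$. Then $\sigma(x^*)$ is at least a fixed multiple of $\rho_0(u)$. For small $c$, it follows that $x\in B_{\sigma(x^*)}(x^*)$ and $\ell\le(n+1)\rho(u)<\sigma(x)$. Since $|\nabla\pi(u^*)\xi|\ge\operatorname{dist}(\xi,T_Z(u^*))$, the bound on $\nabla^2\zeta$ gives

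$$|\nabla\pi(u)\xi|\ge\operatorname{dist}\big(\xi,T_Z(u^*)\big)-C\frac{\rho(u)}{\rho_0(u)}|\xi|.$$

Substitute this in (4.3), and use $\rho^{\epsilon-1}(\rho/\rho_0)^2\le\rho_0^{\epsilon-1}$, to obtain (ii). ∎

## 5 Smoothing along slices

Fix $\Phi$ and $p$ as in Theorem 2.1. We will prove the following statement for $d=n,n-1,\dots,-1$ in turn.

**Property $P(d)$.** *There are a semi-algebraic $C^1$ function $\omega$ and a closed semi-algebraic set $Z$ with $\dim Z\le d$, both of bounded complexity, such that $\nabla\omega$ is bounded by $C$ and $\epsilon$-Hölder with constant $C$. Moreover, with $m=p+3(d+1)$, whenever $0<r\le\rho_Z(u)$ we have*

$$\nabla^2\omega(u)\succeq-Cr^{\epsilon-1}I\qquad\text{if $\omega$ is $C^2$ around $u$},\tag{5.1}$$

$$\kappa_m(\Phi+\nabla\omega;u,v,r)\le C\big((1+|v|)r^{-\epsilon}\big)^N\qquad\text{for all }v\in\Phi(u)+\nabla\omega(u).\tag{5.2}$$

Property $P(n)$ holds vacuously, with $Z=\mathbf R^n$ and $\omega=0$.

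Only finitely many exponents $N$ and orders $m$ occur in the entire induction, and none depends on $\epsilon$. We choose $\epsilon$ so that $\epsilon N<1/(2m)$ for all of them.

Assume $P(d)$ for some $d\ge0$, and construct $Z_0$ and $\beta$ as in Section 4. The next result shows that adding a large multiple of $\beta$ gives the desired estimates along some slice near any point of $Z\setminus Z_0$. Put $a=3n+3$.

**Proposition 5.3 (Slices).** *There is a constant $\alpha>0$, depending only on $n$, $p$ and the complexity, such that $\omega'=\omega+\alpha\beta$ and $\Phi'=\Phi+\nabla\omega'$ have the following property. Consider any splitting $u=(x,y)$ of the coordinates with $x\in\mathbf R^d$, any point $u_0=(x_0,y_0)\in Z$, and any numbers $L\ge1$ and $0<R\le\rho_0(u_0)/(20a)$. Then there is a point $x_1\in B_R(x_0)$ such that, at every $u=(x_1,y)$ with $|y-y_0|<aR$,*

$$\nabla^2\omega'(u)\succeq-CR^{\epsilon-1}I\qquad\text{if $\omega'$ is $C^2$ around $u$},$$

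$$\kappa_{m-3}(\Phi';u,v,R)\le C(LR^{-\epsilon})^N\qquad\text{for all }v\in\Phi'(u)\text{ with }|v|\le L.$$

**Proof.** Start with $X=B_R(x_0)$ and $Y=B_{2aR}(y_0)$. We shrink $X$ a bounded number of times, and finally take any $x_1\in X$. For $u\in X\times Y$ we have $\rho(u)\le3aR$ and $\rho_0(u)\ge R$. Nearest points of $Z$ to $u$ lie in $B_{7aR}(u_0)$, a ball disjoint from $Z_0$. We call vectors of the form $\nu=(0,\dot y)$ *vertical*.

*Step 1: convexity in vertical directions.* The fibers of $Z\cap B_{7aR}(u_0)$ over $x$ are finite, and of bounded cardinality, except over a set of dimension less than $d$. List their points lexicographically, and apply Corollary 3.2 to the resulting functions minus $y_0$. After shrinking, the part of $Z\cap B_{7aR}(u_0)$ over $X$ is a finite union of graphs of smooth maps with derivatives bounded by $C$. Now replace $X$ by the concentric ball of half the radius.

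For $u\in(X\times Y)\setminus Z$, either $\rho(u)\ge cR$, or a nearest point $u^*$ lies on one of these graphs. In the second case, vertical vectors satisfy $\operatorname{dist}(\nu,T_Z(u^*))\ge c|\nu|$. In both cases, Proposition 4.2 gives

$$\nabla^2\beta(u)[\nu,\nu]\ge\big(c_1\rho(u)^{\epsilon-1}-CR^{\epsilon-1}\big)|\nu|^2.$$

Here $c_1>0$ is independent of the splitting, $u_0$, $R$ and $L$. Choose $\alpha$ so that $\alpha c_1$ exceeds the constant in (5.1) by one. Then, off a nowhere dense semi-algebraic subset of $X\times Y$,

$$\nabla^2\omega'(u)[\nu,\nu]\ge\big(\rho(u)^{\epsilon-1}-CR^{\epsilon-1}\big)|\nu|^2\tag{5.4}$$

for vertical $\nu$. (When $d=n$, there are no nonzero vertical vectors, and we omit this step.)

*Step 2: monotonicity.* Call $u\in X\times Y$ bad if $\omega'$ is $C^2$ around $u$ and its Hessian $H$ has an eigenvalue below $-KR^{\epsilon-1}$. Suppose a bad selection $u(x)=(x,y(x))$ is defined on a good ball for the functions $y(x)-y_0$ and $\nabla\omega'(u(x))-\nabla\omega'(u_0)$. These functions are bounded by $CR$ and $CR^\epsilon$ respectively. Hence, for $e\in\mathbf R^d$, the vector $\xi_e=\nabla u(x)e$ satisfies

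$$|\xi_e|\le C|e|,\qquad|H\xi_e|\le CR^{\epsilon-1}|e|.$$

Any vector $\xi$ equals $\xi_e+\nu$, with $\nu$ vertical and $|e|+|\nu|\le C|\xi|$. By (5.4) and continuity,

$$H[\xi,\xi]=\langle H\xi_e,\xi_e+2\nu\rangle+H[\nu,\nu]\ge-CR^{\epsilon-1}|\xi|^2.$$

This is impossible for large $K$. After shrinking, the first conclusion therefore holds throughout $X\times Y$.

For a sufficiently large $\Lambda=CR^{\epsilon-1}$, the mapping

$$\Psi(u)=\Phi'(u)+\Lambda(u-u_0)$$

is consequently monotone over $X\times Y$. Moreover, by (5.4), distinct points $u,u'\in X\times Y$ with the same $x$-component satisfy

$$\langle v-v',u-u'\rangle\ge\big(\rho(u)+|u-u'|\big)^{\epsilon-1}|u-u'|^2\qquad\big(v\in\Psi(u),\ v'\in\Psi(u')\big).\tag{5.5}$$

For both assertions, integrate the Hessian bounds along segments meeting the exceptional set only finitely often, and extend to all segments by continuity of $\nabla\omega'$.

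By Lemma 2.3(c), after increasing $L$ by a constant, it suffices to prove the curvature estimate for $\Psi$ and $|v|<L$. Write $v=(t,s)$, corresponding to $u=(x,y)$. Define

$$G=\{(u,v)\in\operatorname{gph}\Psi:u\in X\times Y,\ |v|<2L\},\qquad\Theta=LR^{-\epsilon}.$$

At points of $G$ with $u\notin Z$, write $\rho=\rho(u)$ and $\theta=L\rho^{-\epsilon}$. Note that $\theta\ge L$ and $\Theta\le C\theta$. At these points, (5.2), Proposition 4.2(i) and Lemma 2.3(c) give

$$\kappa_m(\Psi;u,v,\rho)\le C\theta^N.\tag{5.6}$$

*Step 3: coordinates.* After shrinking $X$, the projection $(u,v)\mapsto(x,s)$ is injective on $G$. Indeed, by (5.5), two points of $G$ with the same $(x,s)$ have the same $u$. Suppose that over a good ball we could select distinct such points $(u(x),v(x))$ and $(u(x),v'(x))$ smoothly. Monotonicity gives

$$\langle v(x+\tau e)-v'(x),\,u(x+\tau e)-u(x)\rangle\ge0.$$

Dividing by $\tau$ and letting $\tau\to0$ from both sides yields $\langle t(x)-t'(x),e\rangle=0$ for all $e$. Thus the two points coincide, a contradiction.

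The set $G$ is a topological $n$-manifold. By invariance of domain, it is therefore the graph of continuous semi-algebraic maps $y(x,s)$ and $t(x,s)$ on an open set $W$. Let $S\subset W$ be the relatively closed set where $(x,y(x,s))\in Z$.

After shrinking again, at each point of $G$ with $u\notin Z$, every $e\in\mathbf R^d$ lifts to a tangent vector $(e,y_e,t_e,s_e)$ with

$$|y_e|\le C|e|,\qquad|t_e|+|s_e|\le CL|e|/R.\tag{5.7}$$

To see this, call such a point bad if some $e$ has no lift satisfying these bounds with constant $K$. On a good ball, the derivative of a bad selection would supply lifts with a constant independent of $K$.

*Step 4: estimates off $S$.* At a point of $G$ with $u\notin Z$, consider a tangent vector $(0,\dot y,\dot t,\dot s)$. The lifts show that $x$ is a submersion on $G$ there, so this vector is tangent to a curve on which $x$ is constant. Inequality (5.5) gives $\langle\dot s,\dot y\rangle\ge\rho^{\epsilon-1}|\dot y|^2$, and hence $|\dot y|\le\rho\theta|\dot s|$.

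If $\dot t\ne0$, add the lift of $e=-\eta\,\dot t/|\dot t|$, where $\eta>0$. By monotonicity, $\langle e,\dot t+t_e\rangle+\langle\dot y+y_e,\dot s+s_e\rangle\ge0$, so

$$\eta|\dot t|\le C\Big(\frac{L\eta^2}{R}+\rho\theta|\dot s|^2+\frac{L\rho\theta\eta|\dot s|}{R}+\eta|\dot s|\Big).$$

Divide by $\eta$ and let $\eta\downarrow\rho|\dot s|$. Since $\rho\le CR$, we obtain $|\dot t|\le C\theta^2|\dot s|$. For an arbitrary tangent vector, subtracting the lift of $\dot x$ now shows

$$|\dot y|/\rho+|\dot t|\le C\theta^3\big(|\dot x|/\rho+|\dot s|\big).$$

By (5.6) and Lemma 2.3(b), the maps $y$ and $t$ are $C^m$ on $W\setminus S$, with

$$\|\nabla_s^ky\|\le C\rho\,\theta^N,\qquad\|\nabla_s^kt\|\le C\theta^N\qquad(1\le k\le m).\tag{5.8}$$

The identity $t_e=(\nabla_xt)e+(\nabla_st)s_e$ and the bounds (5.7) also give

$$\|\nabla_xt\|\le C\theta^N/R.\tag{5.9}$$

*Step 5: smoothness of $y$.* The quantity $\rho\theta^N=L^N\rho^{1-\epsilon N}$ is at most $CR\Theta^N$, and tends to zero with $\rho$. For fixed $x$, Step 1 shows that $y$ takes only finitely many values on the fiber of $S$. By Lemma 2.4, the map $y(x,\cdot)$ is $C^m$, with $\nabla_sy=0$ on $S$. Lemma 3.3 then shows that, after shrinking, $y$ is $C^{m-1}$ on $W$, with

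$$\|\nabla_x^j\nabla_s^k(y-y_0)\|\le CR^{1-j}\Theta^N\qquad(j+k\le m-1).\tag{5.10}$$

*Step 6: smoothness of $t$.* Wherever $t$ is $C^1$, define $\Delta=\nabla_st+(\nabla_xy)^*$. Monotonicity says

$$\langle(\nabla_xt)\dot x,\dot x\rangle+\langle\Delta\dot s,\dot x\rangle+\langle(\nabla_sy)\dot s,\dot s\rangle\ge0$$

for all $\dot x$ and $\dot s$. Hence $\|\Delta\|^2\le4\|\nabla_xt\|\,\|\nabla_sy\|$. In particular, $\Delta=0$ wherever it is defined on $S$, and we extend it by zero to all of $S$. Off $S$, the estimates (5.8)–(5.10) give

$$\|\Delta\|\le C\theta^N(\rho/R)^{1/2},\qquad\|\nabla_s^{m-2}\Delta\|\le C\theta^N.\tag{5.11}$$

Let $W'\subset W$ be the open set where $|y-y_0|<aR$ and $|v|<L$. Fix a point $(x,s)\in W'\setminus S$, with its values of $\rho$ and $\theta$. We claim that the $s$-ball of radius $c\theta^{-N}$ around it lies in $W\setminus S$, and that the distance to $Z$ is comparable to $\rho$ on that ball. Indeed, move along a radius. As long as we remain in $W$ and $y$ has moved by at most $\rho/4$, the estimates (5.8) show that $y$ has moved by at most $\rho/8<aR$, and $v$ by at most $1/2$. Since $\operatorname{gph}\Psi$ is closed, we can continue to the end of the radius.

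On a concentric ball of radius $\eta$, Taylor's formula gives the interpolation inequality

$$\|\nabla_s^k\Delta(x,s)\|\le C\big(\eta^{-k}\sup\|\Delta\|+\eta^{m-2-k}\sup\|\nabla_s^{m-2}\Delta\|\big).$$

Take $\eta=c\theta^{-N}(\rho/R)^{1/(2m)}$ and use (5.11). For $0\le k\le m-3$, with a larger exponent $N$, we find

$$\|\nabla_s^k\Delta\|\le C\theta^N(\rho/R)^{1/(2m)}=C\Theta^N(\rho/R)^{1/(2m)-\epsilon N}.$$

The last exponent is positive. By Lemma 2.4, the map $\Delta(x,\cdot)$ is therefore $C^{m-3}$ on each fiber of $W'$, with derivatives bounded by $C\Theta^N$.

The map $t$ is $C^1$ off a nowhere dense semi-algebraic set. After shrinking, that set has nowhere dense fibers. Off those fibers, the continuous map $t(x,\cdot)$ has derivative $\Delta-(\nabla_xy)^*$. Integrating along segments as in Step 2 shows that it has this derivative everywhere. Thus $t(x,\cdot)$ is $C^{m-2}$ on the fibers of $W'$, with derivatives bounded by $C\Theta^N$. After a last shrinking, Lemma 3.3 shows that $t$ is $C^{m-3}$ on $W'$, with

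$$\|\nabla_x^j\nabla_s^kt\|\le CR^{-j}\Theta^N\qquad(j+k\le m-3).$$

The parametrization $(x/R,s)\mapsto(x/R,y/R,t,s)$ of the rescaled graph does not shrink vectors. By the last estimate and (5.10), its derivatives of orders $1,\dots,m-3$ are at most $C\Theta^N$. Lemma 2.3(a) completes the proof. ∎

## 6 Proof of the smoothing theorem

We now pass from one good slice at each location and scale to estimates off a set of lower dimension.

**Proposition 6.1.** *For $d\ge0$, property $P(d)$ implies $P(d-1)$.*

**Proof.** Take $\omega'$ and $\Phi'$ from Proposition 5.3. The gradient $\nabla\omega'$ satisfies the required size and Hölder bounds. Call a triple $(u,r,L)$, with $0<r\le1$ and $L\ge1$, *bad* in either of two cases:

- $\omega'$ is $C^2$ around $u$, and its Hessian has an eigenvalue below $-Kr^{\epsilon-1}$;
- $\kappa_{m-3}(\Phi';u,v,r)>K(Lr^{-\epsilon})^N$ for some $v\in\Phi'(u)$ with $|v|\le L$.

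Using Lemma 2.3(c), we can fix $K$ and $N$ so large that the following hold.

(A) No triple with $r\le\rho(u)$ is bad. This follows from $P(d)$ and Proposition 4.2(i).

(B) Suppose Proposition 5.3, applied with parameters $u_0$, $R$ and $2L_0$, gives the point $x_1$. Then no triple $((x_1,y),r,L)$ is bad when $|y-y_0|<aR$, $R/2\le r\le2R$ and $L_0/2\le L\le2L_0$.

We construct a closed semi-algebraic set $Z'\supset Z_0$, with $\dim Z'<d$, such that

$$\rho_{Z'}(u)\le Cr\qquad\text{for every bad triple }(u,r,L).\tag{6.2}$$

Only triples with $\rho_0(u)>21ar$ need attention. By (A), such a point $u$ lies within distance $r$ of a point $(x^*,\zeta(x^*))$ on some sheet $M$. By (4.1), the ball $B_r(x^*)$ lies in the domain $D$ of that sheet. In the sheet's coordinates $u=(x,y)$, we therefore have

$$x\in D,\qquad|y-\zeta(x)|\le(n+1)r,\qquad\rho_0(x,\zeta(x))\ge20ar.$$

We call any bad triple with these three properties *attached to $M$ over $x$*.

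Fix $M$. Consider any semi-algebraic selection $(u(x),r(x),L(x))$ of attached triples, defined on a subset of $D$. Let $\sigma$ be a gauge for the functions $r$ and $L$, as in Lemma 3.1. We claim

$$\sigma(x)\le r(x)\qquad\text{wherever the selection is defined}.\tag{6.3}$$

Suppose instead that $\sigma(x_0)>R=r(x_0)$. By Lemma 3.1(iii), the selection is defined throughout $B_R(x_0)$, and there $r$ and $L$ lie between $1/2$ and $3/2$ times their values at $x_0$. Consequently, on that ball,

$$|y(x)-\zeta(x_0)|\le\tfrac32(n+1)R+nR<aR.$$

Apply (B), with $u_0=(x_0,\zeta(x_0))$ and $L_0=L(x_0)$. The triple selected over $x_1$ is then not bad, a contradiction. This proves (6.3).

Let $r_*(x)$ be the infimum of $r$ over the triples attached over $x$, whenever such triples exist. The set $\{r_*=0\}$ has dimension less than $d$. Otherwise it would contain a closed ball of some radius $R\le1$, over which we could select triples with $r<\eta$, for any $\eta>0$. The complexity of the selection is bounded independently of $\eta$. Lemma 3.1(ii) and (6.3) would give $cR\le\eta$ for all $\eta>0$, which is absurd.

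Where $r_*>0$, select a triple with $r\le2r_*$. Lemma 3.1(i) and (6.3) give a closed semi-algebraic set $E'$, with $\dim E'<d$, such that $\rho_{E'}\le Cr_*$ there. Enlarge $E'$ to contain the boundary of $D$ and the closure of $\{r_*=0\}$. Every triple attached to $M$ over $x$ then satisfies $\rho_{E'}(x)\le Cr$, and so $\rho_{M[E']}(u)\le Cr$ by (4.1). The union $Z'$ of $Z_0$ and all the sets $M[E']$ satisfies (6.2).

Finally, suppose $0<r\le\rho_{Z'}(u)$ and $L\ge1$. By (6.2), for a small constant $c$, the triple $(u,cr,L)$ is not bad. This gives (5.1) for $\omega'$. Given $v\in\Phi'(u)$, take $L=1+|v|$ and apply Lemma 2.3(c) to obtain (5.2), with order $m-3$. Thus $\omega'$ and $Z'$ satisfy $P(d-1)$. ∎

**Proof of Theorem 2.1.** Property $P(-1)$ gives a function $\omega_0$ with $Z=\emptyset$ and $m=p$. Take $r=1$. By (5.2), the graph of $\Phi+\nabla\omega_0$ is a $C^p$ manifold of dimension $n$. By (5.1) and integration along segments, the function

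$$\omega(u)=\omega_0(u)+\tfrac{C+1}{2}|u|^2$$

is strongly convex. Adding the quadratic preserves smoothness of the graph. The gradient $\nabla\omega$ is locally $\epsilon$-Hölder, and satisfies $|\nabla\omega(u)|\le C'(1+|u|)$, where $C'$ depends only on $n$, $p$ and the complexity of $\Phi$.

For $\tau>0$, the mapping $\Phi/\tau$ is maximal monotone and has the same complexity as $\Phi$. Apply the construction to it with $\tau=\delta/C'$, and multiply the resulting function by $\tau$. ∎

## 7 Resolvents and primal-dual splitting

Throughout this section, $\omega$ is given by Theorem 2.1. The mapping $\Psi=\Phi+\nabla\omega$ is then maximal monotone and strongly monotone.

**Corollary 7.1 (Smooth sensitivity).** *Let $F(u,\lambda)$ be a $C^p$ map, monotone in $u\in\mathbf R^n$, where the parameter $\lambda$ ranges over an open set. Then the inclusion*

$$0\in F(u,\lambda)+\Psi(u)$$

*has a unique solution, which is a $C^p$ function of $\lambda$. In particular, the resolvent $(I+\gamma\Psi)^{-1}(z)$ is $C^p$ jointly in $z$ and $\gamma>0$.*

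**Proof.** Existence and uniqueness follow from maximal and strong monotonicity. Consider the map $(u,v)\mapsto v+F(u,\lambda)$ on the $n$-dimensional manifold $\operatorname{gph}\Psi$. If its derivative annihilates a tangent vector $(\dot u,\dot v)$, then strong monotonicity forces $\dot u=0$, and hence $\dot v=0$. The implicit function theorem now applies. For the resolvent, take $F=(u-z)/\gamma$. ∎

The resolvent $(I+\Psi)^{-1}$ is the projection $(u,v)\mapsto u$, written in the coordinates $u+v$ on the graph. So $\Psi$ is partly smooth at $u$ for $v$ exactly when the Jacobian of this resolvent has constant rank around $u+v$.

**Corollary 7.2 (Smooth projections).** *For any nonempty closed convex semi-algebraic set $Q\subset\mathbf R^n$ and any $p\geq 1$, there is a $C^{p+1}$ convex function $g$ on $\mathbf R^n$ whose gradient has range exactly $Q$. For each $u\in Q$, the set $(\nabla g)^{-1}(u)$ is a translate of the normal cone $N_Q(u)$.*

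**Proof.** Take $\Phi=N_Q$. Let $g$ be the conjugate of the function equal to $\omega+\frac12|\cdot|^2$ on $Q$ and $+\infty$ elsewhere. Then $\nabla g=(I+\Psi)^{-1}$ is $C^p$, and $(\nabla g)^{-1}(u)=u+\nabla\omega(u)+N_Q(u)$. ∎

A small perturbation also keeps the solution on its original identifiable set.

**Corollary 7.3 (Persistence).** *Suppose $\bar u$ is the unique zero of $\Phi$, and $M$ is identifiable for $\Phi$ at $\bar u$ for $0$. For all small $\delta$, the zero $\tilde u$ of $\Psi$ lies in $M$, and $M$ is identifiable for $\Psi$ at $\tilde u$ for $0$. Furthermore, $\tilde u\to\bar u$ as $\delta\downarrow0$.*

**Proof.** The set $\Phi^{-1}(0)$ is nonempty and bounded, so near zero the maximal monotone mapping $\Phi^{-1}$ is upper semicontinuous, with nonempty compact convex values [19, Chapter 12]. Given a closed ball around $\bar u$, the mapping $u\mapsto\Phi^{-1}(-\nabla\omega(u))$ sends the ball into itself once $\delta$ is small. By Kakutani's theorem, the ball contains $\tilde u$. Hence $(\tilde u,-\nabla\omega(\tilde u))\to(\bar u,0)$. This point eventually lies in an open set in which $\operatorname{gph}\Phi\subset M\times\mathbf R^n$, and Proposition 2.2 applies. ∎

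As an application, consider the saddlepoint problem

$$\inf_x\sup_y\ \big\{f(x)+h(x)+\langle Ax,y\rangle-g(y)-k(y)\big\}.$$

Here $f$ and $g$ are closed, proper, convex and semi-algebraic, $h$ and $k$ are $C^{p+1}$ and convex, and $A$ is linear. Apply Theorem 2.1 to $\partial f$ and $\partial g$, and replace $f$ and $g$ by the resulting functions $f+\omega_1$ and $g+\omega_2$. Both proximal maps become $C^p$. Each iteration of the Chambolle–Pock method [3], or of its extension in [13, §6], is then a globally $C^p$ map. The saddlepoint is a $C^p$ function of $A$, even where the active structure changes.

Identification survives. Suppose the original problem has a unique saddlepoint, with an identifiable product $M_1\times M_2$, as under the hypotheses of [13, §6]. The proof of Corollary 7.3 applies to the saddlepoint operator. Thus, for small $\delta$, iterates converging to the new saddlepoint with residuals tending to zero eventually lie in the same set $M_1\times M_2$.

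## 8 Example: the absolute value

The example from the introduction shows the limits of Theorem 2.1.

*The gradient cannot be Lipschitz.* Let $\Phi=\partial|\cdot|$, and suppose a convex $C^1$ function $\omega$ makes the graph of $\Phi+\omega'$ a $C^p$ manifold. As in Corollary 7.1, its resolvent $J$ is $C^p$. It vanishes on an interval with right endpoint $z_0=1+\omega'(0)$, so $J(z)=o((z-z_0)^p)$ as $z\downarrow z_0$. For $u=J(z)>0$ we have $z-z_0=u+\omega'(u)-\omega'(0)$. Therefore

$$\frac{\omega'(u)-\omega'(0)}{u^{1/p}}\to+\infty\qquad\text{as }u\downarrow0.$$

The Hölder exponent in Theorem 2.1 must thus be less than $1/p$. Continuous semi-algebraic functions are locally Hölder, so no single semi-algebraic $\omega$ serves for all $p$.

*Constant rank cannot be arranged.* At $0$ for the value $1$, the half-line $[0,\infty)$ is a locally minimal identifiable set for $\partial|\cdot|$. By Proposition 2.2, it remains so after any $C^1$ perturbation. The perturbed mapping is never partly smooth at the corresponding point, since its locally minimal identifiable set would then be a manifold [13, Corollary 4.4].

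*Semi-algebraicity cannot simply be dropped.* Let $f(u)=\sum_j2^{-j}|u-q_j|$, where the points $q_j$ are dense in $[0,1]$, and let $\omega$ be convex and $C^1$. The resolvent $J$ of $\partial f+\omega'$ maps onto $\mathbf R$. If the graph were a $C^1$ manifold, then $J$ would be $C^1$, with $J'>0$ on some open interval that it maps into $(0,1)$. The image of that interval contains some $q_j$. But $J^{-1}(q_j)$ is an interval of positive length, on which $J'=0$, a contradiction.

Theorem 2.1 is an existence result. We have not determined the best Hölder exponent in higher dimensions, nor the cost of computing $\omega$. Furthermore, although identifiable manifolds are preserved, the restriction of $\omega$ to such a manifold need not be $C^2$. The constant-rank condition may therefore be lost at some points.
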